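\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath, amssymb, amsthm, mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf The Outage Laplacian and Order-Optimal Worst-Case Tracking on Temporal Cellular Sheaves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Joint extensibility lets agents on a switching cellular sheaf track a moving target with bounded error, but it does not say how small the error can be made. We answer this question in the minimax sense, up to absolute constants. We assume undirected links, a common clock, normalized restriction maps, and a target that extends to a unique global section moving at speed at most $v$. Weight each edge that appears in a time interval by the inverse square of its longest outage there, floored at a sampling period. Let $\lambda(T)$ be the least eigenvalue of the resulting grounded Laplacians over intervals of length $T$, and let $R=\inf_T\,(T+1/(T\lambda(T)))$. We construct a linear distributed observer that needs no dwell time and no advance knowledge of the outages. Its asymptotic error is $O(vR)$ when one parameter is tuned to $\lambda$, and it loses a logarithmic factor when only an upper bound on $R$ is known. Conversely, for every such profile $\lambda$ there is a temporal sheaf whose profile is at least as large at every $T$ and on which every deterministic distributed observer has error $\Omega(vR)$.
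\end{abstract}

\section{Introduction}
How accurately a multi-agent system (MAS) can follow a moving target depends on how quickly its network spreads information. When agents have different state spaces and share only linear functions of their states, the network is described by a cellular sheaf~\cite{HG}. Target tracking on a fixed sheaf was studied in~\cite{Hanks}, and sheaf diffusion with bounded delays in~\cite{Zhao}.

Fallin et al.~\cite{Fallin} modeled switching networks as temporal cellular sheaves, using the cumulative narratives of~\cite{Bumpus}. Building on~\cite{Meng}, they proved that a diffusive observer has bounded error under a dwell time and \emph{joint extensibility}, which requires the union sheaf of each time window to determine the agents' states. Their bound contains an unspecified contraction factor and concerns one observer. It leaves open which features of a temporal sheaf govern the achievable error, and which observer achieves it.

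For graphs with condition number $\chi$, the literature on decentralized optimization gives two extremes. The communication cost scales as $\sqrt{\chi}$ on a fixed graph~\cite{Scaman} and as $\chi$ under arbitrary changes~\cite{Kovalev}, even if only two edges change per round~\cite{Metelev2}. Acceleration is known under additional structure. The method of~\cite{Metelev1} discards each link after its first failure and requires a connected skeleton that never fails. The method of~\cite{Dvinskikh} handles slowly varying networks by restarting after each detected change. The method of~\cite{Even} treats links activated by independent Poisson clocks. Subgraphs that persist for a limited time are also known to speed up token dissemination~\cite{Kuhn}. In a general temporal sheaf, however, every link may fail repeatedly, on its own time scale and at adversarial instants. We are not aware of matching bounds in that setting, even for graphs. Our contributions are the following.

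\begin{itemize}
\item \textit{A spectral invariant of temporal sheaves.} We define the outage Laplacian, its profile $\lambda$, and a time scale $R$ that is finite exactly when joint extensibility holds with windows of bounded length.
\item \textit{An accelerated observer for arbitrary switching.} For undirected links, a common clock, and Assumptions~\ref{as:norm}--\ref{as:speed} below, we obtain asymptotic error $O(vR)$ with one tuned parameter. An untuned version loses a logarithmic factor (Theorem~\ref{th:upper}). Agents know only their own restriction maps and send only edge-stalk vectors.
\item \textit{Minimax optimality.} For every profile, $vR$ is the best error that can be guaranteed from that profile, up to absolute constants (Theorem~\ref{th:minimax}). The lower bound covers all deterministic distributed observers, including nonlinear ones with unlimited messages. It is a worst-case statement, and an individual sheaf may admit a smaller error.
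\end{itemize}

The main design element is a link protocol derived from the wave variables of teleoperation~\cite{Anderson,Niemeyer}, for which passive treatments of packet loss are known~\cite{Chopra}. Passivity alone gives no rate. Our protocol also keeps an exact record of the time integral of the disagreement on its edge, through outages of unknown length. Like the method of~\cite{Metelev1}, it only weakens a link between restarts, but it does so gradually. The lower bound adapts the moving bottlenecks of~\cite{Kovalev,Metelev1,Metelev2} so that a single network is extremal at all time scales simultaneously.

\section{Notation and Preliminaries}
The agents form the set $V_q\triangleq\{1,\ldots,N\}$ and the target is $\tau$. The finite simple graph $G$ on $V_q\cup\{\tau\}$ has edge set $E=E_{qq}\cup E_{q\tau}$, split into agent-agent and agent-target edges. Norms are Euclidean, $\langle w,x\rangle_M\triangleq w^\top Mx$, and $\lVert x\rVert_M^2\triangleq x^\top Mx$. We set $1/0=\infty$.

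We use two standard tools. The first is Halanay's inequality~\cite{Halanay}: if $U\geq0$ is locally Lipschitz and $\dot U(t)\leq-aU(t)+b\sup_{[t-d,t]}U$ for almost all large $t$, where $a>b\geq0$ and $d\geq0$, then $U$ tends to zero exponentially.

The second is effective resistance~\cite[Ch.~2]{Lyons}. In a network with conductances $c_{kl}$, the resistance $\varrho_{ij}$ satisfies
\begin{align}\label{eq:res}
(x_i-x_j)^2\leq\varrho_{ij}\sum_{\{k,l\}}c_{kl}(x_k-x_l)^2.
\end{align}
It obeys the triangle inequality and does not increase when conductances increase. On a complete graph with $k$ vertices and conductances $c$, it equals $2/(kc)$.

\section{Cellular Sheaves for Multi-Agent Systems}
A cellular sheaf $\mathcal F$ on $G$ consists of finite-dimensional Euclidean stalks $\mathcal F(i)$ and $\mathcal F(e)$ and a linear restriction map $F_{ie}:\mathcal F(i)\to\mathcal F(e)$ for each incident pair. For $x\in C^0\triangleq\oplus_{i\in V_q}\mathcal F(i)$, set
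\begin{align*}
\delta_ex\triangleq\begin{cases}F_{ie}x_i-F_{je}x_j,&e=\{i,j\}\in E_{qq},\ i<j,\\ F_{ie}x_i,&e=\{i,\tau\}.\end{cases}
\end{align*}
The grounded Laplacian of an edge set $S\subseteq E$ is $L_S\triangleq\sum_{e\in S}\delta_e^\top\delta_e$.

\begin{assumption}\label{as:norm}
Each agent $i$ has $\sum_{e\ni i}F_{ie}^\top F_{ie}\preceq I$.
\end{assumption}

Scaling both restriction maps of an edge by one positive number does not change its constraint, so this normalization can always be arranged. It implies
\begin{align}\label{eq:two}
L_S\preceq2I\quad\text{for all }S\subseteq E.
\end{align}

\section{Temporal Cellular Sheaves}
Let $E(t)\subseteq E$ be the set of edges active at time $t\geq0$. We require only that it be right-continuous and piecewise constant, with finitely many switches in bounded time. For an interval $\I$, let $\Sigma(\I)\triangleq\cup_{t\in\I}E(t)$. As in the tracking problem of~\cite{Fallin}, the \emph{temporal cellular sheaf} $\mathscr T$ assigns to $\I$ the restriction of $\mathcal F$ to the edges $\Sigma(\I)$. Fix a sampling period $\eps>0$.

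\begin{definition}[Outage Laplacian]
An \emph{outage} of $e$ in $\I$ is a subinterval $\I'\subseteq\I$ with $e\notin\Sigma(\I')$. Let $g_e(\I)$ be the larger of $\eps$ and the length of the longest such outage. The \emph{outage Laplacian} of $\I$ is
\begin{align*}
L(\I)\triangleq\sum_{e\in\Sigma(\I)}\frac{\delta_e^\top\delta_e}{g_e(\I)^2}.
\end{align*}
\end{definition}

\begin{definition}[Profile and response time]
The \emph{profile} of $\mathscr T$ is
\begin{align*}
\lambda(T)\triangleq\inf_{s\geq0}\lambda_{\min}\big(L([s,s+T))\big),\qquad T\geq2\eps.
\end{align*}
Its \emph{response time} is $R\triangleq\inf_{T\geq2\eps}R(T)$, where
\begin{align*}
R(T)\triangleq T+\frac1{T\lambda(T)}.
\end{align*}
\end{definition}

Since $G$ has finitely many subgraphs, $R<\infty$ if and only if there is a $T$ such that $L_{\Sigma(\I)}\succ0$ for all intervals $\I$ of length $T$. This is joint extensibility with bounded windows.

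\begin{lemma}\label{le:profile}
Under Assumption~\ref{as:norm}, the following hold for all $T'\geq T\geq2\eps$.
\begin{enumerate}
\item[(i)] $\lambda(T)\leq\eps^{-2}$ and $\lambda(T')\leq\lambda(T)+2/T^2$.
\item[(ii)] $R\leq3/\sqrt{\lambda(T)}+1/(T\lambda(T))$.
\item[(iii)] If $4\eps\leq R<\infty$, then $\lambda(T)\leq12/(R\min\{T,R\})$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first bound in (i), test $L(\I)$ on a vector supported at one agent. For the second, let $\I=[s,s+T)$ and $\I'=[s,s+T')$. Every edge has $g_e(\I')\geq g_e(\I)$, and an edge outside $\Sigma(\I)$ has $g_e(\I')\geq T$. Hence $L(\I')\preceq L(\I)+T^{-2}L_E$, and~\eqref{eq:two} applies.

For (ii), assume $\lambda(T)>0$ and let $T_*=2/\sqrt{\lambda(T)}\geq2\eps$. If $T\leq T_*$, use $R\leq R(T)$. Otherwise (i) gives $\lambda(T_*)\geq\lambda(T)/2$, so $R(T_*)\leq3/\sqrt{\lambda(T)}$.

For (iii), if $T\leq R/2$, then $R\leq R(T)$ gives $\lambda(T)\leq2/(RT)$. If $T>R/2$, then (i) gives $\lambda(T)\leq\lambda(R/2)+8/R^2\leq12/R^2$.
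\end{proof}

\section{Problem Formulation}
\subsection{Extension of Target States}
While $e=\{i,\tau\}$ is active, agent $i$ measures $b_e(t)\triangleq F_{\tau e}x_\tau(t)$, where $x_\tau(t)\in\mathcal F(\tau)$ is the target state.

\begin{assumption}[{\cite[Assumptions 6 and 7]{Fallin}}]\label{as:ext}
For each $x_\tau$ there is a unique $x^\ast\in C^0$ with $\delta_ex^\ast=0$ on $E_{qq}$ and $\delta_ex^\ast=F_{\tau e}x_\tau$ on $E_{q\tau}$.
\end{assumption}

\begin{assumption}\label{as:speed}
The trajectory $x_\tau$ is locally Lipschitz, and $\lVert\dot x^\ast(t)\rVert\leq v$ almost everywhere.
\end{assumption}

Each agent has at most one target edge, and $\lVert F_{ie}\rVert\leq1$. Therefore, almost everywhere,
\begin{align}\label{eq:bdot}
\sum_{e\in E_{q\tau}}\lVert\dot b_e\rVert^2\leq v^2.
\end{align}

\subsection{Minimax Error}
A time $t'$ \emph{reaches} $(i,t)$ if some walk from $\tau$ to $i$ has its successive edges active at times $t'\leq t_1\leq\cdots\leq t_k\leq t$.

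\begin{definition}[Distributed observer]
A \emph{distributed observer} on $\mathscr T$ is a deterministic map from target trajectories to estimates $\hat x:\mathbb R_{\geq0}\to C^0$ such that $\hat x_i(t)$ depends only on the values of $x_\tau$ at times that reach $(i,t)$.
\end{definition}

Such an observer may know the whole sheaf and all future switches, and it may use unlimited memory and bandwidth. Write $\tilde x\triangleq\hat x-x^\ast$ for its error.

\begin{definition}[Minimax error]
For a profile $\lambda$, let
\begin{align*}
\mathcal E(\lambda)\triangleq\sup_{\mathscr T'}\ \inf_{\hat x}\ \sup_{x_\tau}\ \limsup_{t\to\infty}\lVert\tilde x(t)\rVert.
\end{align*}
Here $\mathscr T'$ ranges over the temporal cellular sheaves, of any size, that satisfy Assumptions~\ref{as:norm} and~\ref{as:ext} and have profile at least $\lambda(T)$ at every $T\geq2\eps$. The infimum is over distributed observers on $\mathscr T'$, and $x_\tau$ satisfies Assumption~\ref{as:speed}.
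\end{definition}

\section{Control Design}
The design assumes that the agents share a clock, that each knows its own restriction maps, and that each knows which of its edges are currently active.

\subsection{Link Protocol}
Fix $e=\{i,j\}\in E_{qq}$ and an interval $[t_1,t_2]$. Endpoint $i$ has a continuous input $\psi_i(t)\in\mathcal F(e)$ and a buffer $p_i(t)\in\mathcal F(e)$. Let $a$ be the time since the latest exchange, and let $\beta_i$ be the value of $p_i$ just after that exchange. Before the first exchange, $a=t-t_1$ and $\beta_i=p_i(t_1)$. Both endpoints store a number $r$, initially $\eps$. Between exchanges,
\begin{align}\label{eq:flow}
\dot p_i=\phi_i\triangleq\begin{cases}2(\psi_i-\beta_i)/r,&a<r,\\ 2(\psi_i-p_i)/(2a-r),&a\geq r.\end{cases}
\end{align}
The next exchange occurs at the first instant before $t_2$ at which $a\geq\eps$ and $e$ is active. With $\theta\triangleq\min\{a/r,1\}$, it sets
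\begin{align}\label{eq:jump}
\begin{split}
p_i^+&=p_j+(1-\theta)(\beta_i-\beta_j),\\
r^+&=\max\{r,\,2a-r\}.
\end{split}
\end{align}
The rules at $j$ are symmetric. Agent $j$ needs to send only the vector $p_j-(1-\theta)\beta_j$.

Informally, each buffer is a unit mass that is reflected off its agent at rate $1/r$ and then handed to the other agent. This imitates a string with travel time $r$, whose stiffness is of order $r^{-2}$. The second case of~\eqref{eq:flow} takes over when an outage exhausts the mass.

\subsection{Observer Update Law}
A \emph{pass} with horizon $h>0$ and input $x\in C^0$ occupies an interval $[s,s+6h)$. Put $t_1=s+h$, $t_2=s+2h$, and $\Sigma=\Sigma([s,s+6h))$. The state is $Z=(z,p)$, where $z\in C^0$ and $p$ contains a buffer $p_{ie}$ for each $e\in E_{qq}$ and $i\in e$. Define
\begin{align*}
\iota x\triangleq\big(x,(F_{ie}x_i)_{e\in E_{qq},\,i\in e}\big),\qquad M\triangleq\iota^\top\iota.
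\end{align*}
The matrix $M$ is block diagonal over the agents, and $I\preceq M\preceq2I$. The pass has three phases.

\textit{Opening, on $[s,t_1)$.} Set $Z=\iota x$. If $e\in E_{qq}$ is active at some time in this phase, both of its buffers are replaced by their average. Call a target edge \emph{observed} if it is active at some time in this phase. For such an edge the agent records $\gamma_e\triangleq g_e([s,t_1))$ and the time average $\bar b_e$ of its measurements over the phase. In this average, each maximal outage is filled with a value measured at one of its ends (a one-sided limit if necessary).

\textit{Running, on $[t_1,t_2]$.} Every $e\in E_{qq}$ runs the link protocol with inputs $\psi_{ie}=F_{ie}z_i$. Every observed edge has a variable $\zeta_e$ with $\zeta_e(t_1)=0$. The variables $z$ and $\zeta$ do not jump, and
\begin{align}\label{eq:run}
\begin{split}
\dot z_i&=-\sum_{e\in E_{qq},\,e\ni i}F_{ie}^\top\phi_{ie}-\sum_{\text{observed }e\ni i}\gamma_e^{-1}F_{ie}^\top\zeta_e,\\
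\dot\zeta_e&=\gamma_e^{-1}(\delta_ez-\bar b_e).
\end{split}
\end{align}
Let $\bar Z=(\bar z,\bar p)$ be the time average of $Z$ over this phase.

\textit{Closing, on $[t_2,s+6h)$.} The flow stops. If $e\in E_{qq}$ is active at some time in this phase, its buffers are again replaced by their average. Let $Z^{\mathrm f}$ be the final state.

In addition, the pass computes one diffusion step. At the first activation of $e\in\Sigma\cap E_{qq}$, its endpoints exchange $F_{ie}x_i$ and $F_{je}x_j$, and we put $b'_e=0$. For $e\in\Sigma\cap E_{q\tau}$, let $b'_e$ be the first measurement during the pass. The output is $y\triangleq(y^{\mathrm w}+y^{\mathrm d})/2$, where
\begin{align*}
y^{\mathrm w}&\triangleq\tfrac12M^{-1}\iota^\top(\bar Z+Z^{\mathrm f}),\\
y^{\mathrm d}&\triangleq x-\tfrac12M^{-1}\sum_{e\in\Sigma}\delta_e^\top(\delta_ex-b'_e).
\end{align*}
Each agent computes its own block of $y$.

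Now choose horizons $h_1,\ldots,h_J$. At each multiple $s$ of $6h_k$, a pass with horizon $h_k$ starts from the input $\hat x(s)$. Let $y_k(t)$ and $s_k(t)$ be the output and starting time of the last such pass completed by time $t$, with $y_k=\hat x(0)$ until one is complete. The observer is
\begin{align}\label{eq:obs}
\dot{\hat x}=\frac1J\sum_{k=1}^J\frac{y_k(t)-\hat x}{h_k}.
\end{align}
All of these equations are linear with bounded coefficients and finitely many jumps in bounded time, so solutions exist and are unique. An agent stores $O(J)$ vectors in its own stalk and in each incident edge stalk.

\subsection{Control Law}
Both $\hat x_i$ and $\dot{\hat x}_i$ are available to agent $i$. For dynamics $\dot x_i=u_i$, the input $u_i=\dot{\hat x}_i+\hat x_i-x_i$ therefore gives the agents the same asymptotic error as the observer. The regulator of~\cite{Fallin} for uncertain dynamics is driven by the same two signals. We analyze only the observer.

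\section{Stability Analysis}
Assumptions~\ref{as:norm}--\ref{as:speed} hold throughout this section. We first show that a link is passive and that it stores its integrated disagreement.

\begin{lemma}\label{le:link}
For the protocol~\eqref{eq:flow}--\eqref{eq:jump}, define
\begin{align*}
\Theta_e(t)\triangleq\sum_{l\in\{i,j\}}\Big(\lVert p_l(t_1)\rVert^2+2\int_{t_1}^t\psi_l^\top\phi_l\Big).
\end{align*}
Then $\lVert p_i(t)\rVert^2+\lVert p_j(t)\rVert^2\leq\Theta_e(t)$ on $[t_1,t_2]$. If $p_i(t_1)=p_j(t_1)$ and $g=g_e([t_1,t_2))$, then also
\begin{align}\label{eq:link}
\frac{\lVert p_i(t_2)+p_j(t_2)\rVert^2}2+\frac2{9g^2}\Big\lVert\int_{t_1}^{t_2}(\psi_i-\psi_j)\Big\rVert^2\leq\Theta_e(t_2).
\end{align}
\end{lemma}
\begin{proof}
Consider one stretch between exchanges, parametrized by $a>0$. With $\theta=\min\{a/r,1\}$, define $\alpha_i$ and $H_i$ by
\begin{align*}
p_i&=(1-\theta)\beta_i+\theta\alpha_i,\\
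H_i&=(1-\theta)\lVert\beta_i\rVert^2+\theta\lVert\alpha_i\rVert^2.
\end{align*}
For $a\leq r$, integrating~\eqref{eq:flow} shows that $\alpha_i$ is the mean of $2\psi_i-\beta_i$ over $[0,a]$. On this range,
\begin{align*}
2\psi_i^\top\phi_i=\big(\lVert2\psi_i-\beta_i\rVert^2-\lVert\beta_i\rVert^2\big)/r,
\end{align*}
so Jensen's inequality gives
\begin{align}\label{eq:port}
H_i\leq\lVert\beta_i\rVert^2+2\int_0^a\psi_i^\top\phi_i.
\end{align}
For $a>r$ we have $H_i=\lVert p_i\rVert^2$ and $2\psi_i^\top\phi_i-\dot H_i=2(\psi_i-p_i)^\top\phi_i\geq0$. Thus~\eqref{eq:port} holds for all $a$.

The exchange~\eqref{eq:jump} sets $p_i^+=(1-\theta)\beta_i+\theta\alpha_j$. By convexity, both $\lVert p_i\rVert^2+\lVert p_j\rVert^2$ and $\lVert p_i^+\rVert^2+\lVert p_j^+\rVert^2$ are at most $H_i+H_j$. Induction over the stretches proves the first claim. It also shows that the claim remains true after a fictitious exchange at $t_2$.

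Next, every exchange satisfies
\begin{align}\label{eq:cas}
r^+(p_j^+-p_i^+)=r(\beta_j-\beta_i)+2\int_0^a(\psi_i-\psi_j).
\end{align}
For $a\leq r$, this follows from $r^+=r$ and the identities
\begin{align*}
p_j^+-p_i^+&=(1-\theta)(\beta_j-\beta_i)+\theta(\alpha_i-\alpha_j),\\
\theta(\alpha_i-\alpha_j)&=\theta(\beta_j-\beta_i)+\frac2r\int_0^a(\psi_i-\psi_j).
\end{align*}
For $a\geq r$, the left side of~\eqref{eq:cas} is $(2a-r)(p_i-p_j)$. By~\eqref{eq:flow}, its derivative in $a$ is $2(\psi_i-\psi_j)$, so the identity extends from $a=r$.

Suppose that $p_i(t_1)=p_j(t_1)$ and perform the fictitious exchange at $t_2$. Summing~\eqref{eq:cas} over the stretches yields
\begin{align*}
r^+(p_j^+-p_i^+)=2\int_{t_1}^{t_2}(\psi_i-\psi_j).
\end{align*}
Each stretch has length $a\leq\eps+g$, and $r\geq\eps$ throughout. Hence $2a-r\leq3g$ at every exchange, and $r^+\leq3g$. Finally, $p_i^++p_j^+=p_i+p_j$, so the parallelogram law gives~\eqref{eq:link}.
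\end{proof}

For a fixed switching signal, the output of a pass is linear in $(x,\bar b,b')$. Let $Px$ be the output when $\bar b=0$ and $b'=0$.

\begin{lemma}\label{le:pass}
Let $T\in[3h,6h]$, $L=L([s,s+T))$, and $D=hL(I+h^2L)^{-1}$. Then, for all $w,x\in C^0$,
\begin{align}\label{eq:key}
2\langle w,Px\rangle_M\leq\lVert w\rVert_M^2+\lVert x\rVert_M^2-\frac h{20}w^\top Dw.
\end{align}
In particular, $\lVert Px\rVert_M\leq\lVert x\rVert_M$.
\end{lemma}
\begin{proof}
For arbitrary $\bar b$, integrating~\eqref{eq:run} gives
\begin{align}\label{eq:energy}
\begin{split}
&\lVert z(t)\rVert^2+\lVert\zeta(t)\rVert^2+\sum_{e\in E_{qq}}\Theta_e(t)\\
&\qquad=\lVert Z(t_1)\rVert^2-2\int_{t_1}^t\sum_{e\text{ observed}}\gamma_e^{-1}\zeta_e^\top\bar b_e.
\end{split}
\end{align}
Now let $\bar b=0$ and $b'=0$. Averaging buffers does not increase $\lVert Z\rVert$, so $\lVert Z(t_1)\rVert\leq\lVert x\rVert_M$. Lemma~\ref{le:link} and~\eqref{eq:energy} give $\lVert Z(t)\rVert\leq\lVert x\rVert_M$ on $[t_1,t_2]$, and hence $\lVert\bar Z\rVert\leq\lVert x\rVert_M$.

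Write $g_e=g_e([s,s+T))$ and call $e$ \emph{fast} if $g_e<h$. Let $L^{\mathrm{fast}}$ be the part of $L$ contributed by fast edges. The other edges have weight at most $h^{-2}$, so
\begin{align}\label{eq:split}
h^2L\preceq h^2L^{\mathrm{fast}}+L_\Sigma.
\end{align}
A fast edge is active at some time in $[s,t_1)$ and at some time in $[t_2,t_2+h)$. If it lies in $E_{qq}$, then~\eqref{eq:link} applies with $g\leq g_e$. The first term of~\eqref{eq:link} is the contribution of $e$ to $\lVert Z^{\mathrm f}\rVert^2$, and the integral is $\pm h\delta_e\bar z$. If it lies in $E_{q\tau}$, then it is observed, $\gamma_e\leq g_e$, and $\zeta_e(t_2)=h\gamma_e^{-1}\delta_e\bar z$. Each remaining edge of $E_{qq}$ contributes at most $\Theta_e(t_2)$ to $\lVert Z^{\mathrm f}\rVert^2$. Therefore~\eqref{eq:energy} implies
\begin{align*}
\lVert Z^{\mathrm f}\rVert^2+\tfrac29h^2\bar z^\top L^{\mathrm{fast}}\bar z\leq\lVert x\rVert_M^2.
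\end{align*}

Put $K=\lVert w\rVert_M^2+\lVert x\rVert_M^2$. Since $2\langle w,y^{\mathrm w}\rangle_M=(\iota w)^\top(\bar Z+Z^{\mathrm f})$, we obtain
\begin{align*}
2\langle w,y^{\mathrm w}\rangle_M&\leq\lVert w\rVert_M^2+\tfrac12\big(\lVert\bar Z\rVert^2+\lVert Z^{\mathrm f}\rVert^2-\lVert\iota w-\bar Z\rVert^2\big)\\
&\leq K-\tfrac12\lVert w-\bar z\rVert^2-\tfrac19h^2\bar z^\top L^{\mathrm{fast}}\bar z.
\end{align*}
By~\eqref{eq:two}, $M-\frac12L_\Sigma\succeq0$, so
\begin{align*}
2\langle w,y^{\mathrm d}\rangle_M=2w^\top(M-\tfrac12L_\Sigma)x\leq K-\tfrac12w^\top L_\Sigma w.
\end{align*}
Averaging the two bounds gives $2\langle w,Px\rangle_M\leq K-S$, where
\begin{align*}
S=\tfrac14\lVert w-\bar z\rVert^2+\tfrac1{18}h^2\bar z^\top L^{\mathrm{fast}}\bar z+\tfrac14w^\top L_\Sigma w.
\end{align*}
By~\eqref{eq:two} again, $\bar z^\top L_\Sigma\bar z\leq2w^\top L_\Sigma w+4\lVert w-\bar z\rVert^2$. With~\eqref{eq:split}, this yields
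\begin{align*}
20S\geq\lVert w-\bar z\rVert^2+h^2\bar z^\top L\bar z\geq h\,w^\top Dw,
\end{align*}
where the last step minimizes over $\bar z$. This proves~\eqref{eq:key}. Taking $w=Px$ gives the final claim.
\end{proof}

The vector $w$ in~\eqref{eq:key} is arbitrary. A pass started from an old estimate therefore dissipates the \emph{current} error, whatever the other passes have done in the meantime. We next account for the motion of the target.

\begin{lemma}\label{le:drift}
Let $y$ be the output of a pass with horizon $h$ and input $\hat x(s)$. For $t\in[s+6h,s+12h]$,
\begin{align*}
\lVert y-x^\ast(t)-P\tilde x(s)\rVert_M\leq(12\sqrt2+\tfrac52)hv.
\end{align*}
\end{lemma}
\begin{proof}
Let $\bar x$ be the mean of $x^\ast$ over $[s,t_1]$, so that $\delta_e\bar x=0$ on $E_{qq}$. With input $\bar x$ and data $\bar b_e=b'_e=\delta_e\bar x$, the state remains at $\iota\bar x$ and the output is $\bar x$. By linearity,
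\begin{align*}
y=\bar x+P(\hat x(s)-\bar x)+\eta,
\end{align*}
where $\eta$ is the output for zero input and the target-edge data $\xi_e=\bar b_e-\delta_e\bar x$ and $\xi'_e=b'_e-\delta_e\bar x$.

The vector $\delta_e\bar x$ is the true mean of $b_e$ over the opening phase. Filling an outage $O$ changes the integral of $b_e$ by at most $\gamma_e\int_O\lVert\dot b_e\rVert$. Thus
\begin{align*}
\frac{\lVert\xi_e\rVert}{\gamma_e}\leq\frac1h\int_s^{t_1}\lVert\dot b_e\rVert,\qquad\lVert\xi'_e\rVert\leq\int_s^{s+6h}\lVert\dot b_e\rVert.
\end{align*}
The Cauchy--Schwarz inequality and~\eqref{eq:bdot} give $\sum_e\lVert\xi_e\rVert^2/\gamma_e^2\leq v^2$ and $\lVert\xi'\rVert\leq6hv$.

For the pass that produces $\eta$, Lemma~\ref{le:link} and~\eqref{eq:energy} give $\lVert Z\rVert^2+\lVert\zeta\rVert^2\leq2hv\sup\lVert\zeta\rVert$ on $[t_1,t_2]$. Hence $\sup\lVert\zeta\rVert\leq2hv$ and $\sup\lVert Z\rVert\leq2hv$. Because $\iota M^{-1}\iota^\top$ is an orthogonal projection, this pass has $\lVert y^{\mathrm w}\rVert_M\leq2hv$. It also has $\lVert y^{\mathrm d}\rVert_M\leq\frac12\lVert\xi'\rVert\leq3hv$, so $\lVert\eta\rVert_M\leq\frac52hv$.

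The vector to be bounded is $P(x^\ast(s)-\bar x)+(\bar x-x^\ast(t))+\eta$. Since $\lVert x^\ast(s)-\bar x\rVert+\lVert\bar x-x^\ast(t)\rVert\leq v(t-s)$, the claim follows from Lemma~\ref{le:pass} and $M\preceq2I$.
\end{proof}

Consider the candidate Lyapunov function $W\triangleq\lVert\tilde x\rVert_M^2$.

\begin{lemma}\label{le:obs}
Fix $T_k\in[3h_k,6h_k]$ and put
\begin{align*}
L_k(t)&=L([s_k(t),s_k(t)+T_k)),\\
D_k(t)&=h_kL_k(t)(I+h_k^2L_k(t))^{-1}.
\end{align*}
If $\frac1J\sum_kD_k(t)\succeq\mu I$ for some $\mu>0$ and all large $t$, then the error of~\eqref{eq:obs} converges exponentially to the ball $\lVert\tilde x\rVert\leq1680\,v/\mu$.
\end{lemma}
\begin{proof}
Let $\kappa=\frac1J\sum_kh_k^{-1}$, and let $W^\sharp(t)$ be the supremum of $W$ over $[t-12\max_kh_k,\,t]$. For large $t$ we have $6h_k\leq t-s_k(t)<12h_k$. Lemma~\ref{le:drift} and~\eqref{eq:key}, with $w=\tilde x(t)$ and $x=\tilde x(s_k(t))$, give
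\begin{align*}
2\langle\tilde x,y_k-\hat x\rangle_M&\leq W^\sharp-W-\frac{h_k}{20}\tilde x^\top D_k\tilde x\\
&\quad+(24\sqrt2+5)h_kv\sqrt W.
\end{align*}
Moreover, $\lVert\dot x^\ast\rVert_M\leq\sqrt2v$, $\lVert\tilde x\rVert^2\geq W/2$, and $26\sqrt2+5<42$. Hence, with $\bar W\triangleq(1680\,v/\mu)^2$, for almost all large $t$,
\begin{align*}
\dot W&\leq\kappa(W^\sharp-W)-\frac\mu{40}W+42v\sqrt W\\
&\leq\kappa(W^\sharp-W)-\frac\mu{80}(W-\bar W).
\end{align*}
Halanay's inequality applies to $\max\{W-\bar W,0\}$, and $\lVert\tilde x\rVert^2\leq W$ completes the proof.
\end{proof}

We can now state the performance guarantee.

\begin{theorem}\label{th:upper}
Let Assumptions~\ref{as:norm}--\ref{as:speed} hold. From any initial estimate, the observer~\eqref{eq:obs} has the following properties.
\begin{enumerate}
\item[(i)] With the single horizon $h_1=T/3$, where $T\geq2\eps$ and $\lambda(T)>0$,
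\begin{align*}
\limsup_{t\to\infty}\lVert\tilde x(t)\rVert\leq5040\,v\Big(T+\frac1{T\lambda(T)}\Big).
\end{align*}
\item[(ii)] With the horizons $h_k=2^k\eps/3$, $k=1,\ldots,J$, if $R\leq2^J\eps$, then
\begin{align*}
\limsup_{t\to\infty}\lVert\tilde x(t)\rVert\leq10080\,JvR.
\end{align*}
\end{enumerate}
\end{theorem}
\begin{proof}
If $T_k=T$, the eigenvalues of $D_k$ are at least $\big(h_k+1/(h_k\lambda(T))\big)^{-1}$. In (i), Lemma~\ref{le:obs} therefore applies with $\mu=1/(3R(T))$.

In (ii), take any $T$ with $R(T)\leq2R$. Then $2\eps\leq T\leq2^{J+1}\eps$, so $T\in[3h_k,6h_k]$ for some $k$. The other terms of the sum in Lemma~\ref{le:obs} are positive semidefinite, so that lemma applies with $\mu=1/(6JR(T))$. Let $R(T)$ tend to $R$.
\end{proof}

\section{Optimality Analysis}
Lemma~\ref{le:profile}(iii) places all profiles with a given response time below one envelope. We construct a network that lies above this envelope and still delays information.

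\begin{lemma}\label{le:hard}
Let $n\geq1$ be an integer and $\Lambda=n\eps$. There is a temporal cellular sheaf with $2n$ agents and one-dimensional stalks that satisfies Assumptions~\ref{as:norm} and~\ref{as:ext} and has profile
\begin{align}\label{eq:hard}
\lambda'(T)\geq\frac1{56\,\Lambda\min\{T,\Lambda\}},\qquad T\geq2\eps.
\end{align}
For every distributed observer on it, some bounded target trajectory satisfying Assumption~\ref{as:speed} gives $\limsup_{t\to\infty}\lVert\tilde x(t)\rVert\geq v\Lambda/\sqrt2$.
\end{lemma}
\begin{proof}
Label the target $0$ and take the complete graph on $\{0,\ldots,2n\}$. Both restriction maps of an edge $e$ equal $\sqrt{c_e}$. Set $c_e=1/4$ on the target edges and on the path edges $\{i,i+1\}$, and $c_e=1/(8n)$ otherwise. Both assumptions hold, with $x_i^\ast=x_\tau$ for all $i$.

In the window $[k\eps,(k+1)\eps)$, let $m_k\in\{0,\ldots,n\}$ be the distance from $k$ to $2n\mathbb Z$. During the first half of the window, all edges are active except those joining $\{0,\ldots,m_k\}$ to its complement. During the second half, only $\{m_k,m_k+1\}$ is active.

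An interval $\I$ of length $T\geq2\eps$ meets at most $2T/\eps$ windows. Let $m_-$ and $m_+$ be the least and greatest values of $m_k$ on them. Then
\begin{align*}
m_+-m_-+1\leq\ell\triangleq2\min\{T/\eps,\,n\}.
\end{align*}
Three families of edges are active for half of each of these windows: the path edges, the edges $\{0,i\}$ with $i\leq m_-$, and the edges inside $U=\{m_++1,\ldots,2n\}$. All of them lie in $\Sigma(\I)$ and have $g_e(\I)=\eps$.

In the network formed by these edges, each vertex $i\leq m_-$ has resistance at most $4$ from $0$. The path from $m_-$ to $m_++1$ adds at most $4\ell$. Since $|U|\geq n$, any two vertices of $U$ have resistance at most $16$. Every agent is therefore within resistance $20+4\ell\leq14\ell$ of $0$. Summing~\eqref{eq:res} over the agents, with $x_0=0$, gives $\lVert x\rVert^2\leq28n\ell\eps^2\,x^\top L(\I)x$. This is~\eqref{eq:hard}.

Now let $t_0$ be a multiple of $2\Lambda$. By induction on $k\leq n$, a walk from $0$ whose edges are active at nondecreasing times in $[t_0,t_0+k\eps]$ ends in $\{0,\ldots,k\}$. Indeed, no active edge leaves this set during the next half window, and only $\{k,k+1\}$ is active during the half after that. At time $t_0+(k+1)\eps$, no active edge leaves $\{0,\ldots,k+1\}$. Consequently, the estimates $\hat x_i(t_0+\Lambda)$ with $i>n$ depend only on $x_\tau$ restricted to $[0,t_0]$.

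Define the target one period at a time. On $[t_0,t_0+2\Lambda]$ it moves at speed $v/\sqrt{2n}$ from $0$ to $\pm v\Lambda/\sqrt{2n}$ and back, so $\lVert\dot x^\ast\rVert=v$. Choose the sign opposite to that of $\sum_{i>n}\hat x_i(t_0+\Lambda)$, or arbitrarily if this sum is zero. Then $\lVert\tilde x(t_0+\Lambda)\rVert^2\geq n\,x_\tau(t_0+\Lambda)^2=v^2\Lambda^2/2$ in every period.
\end{proof}

Combining the two bounds gives the main result.

\begin{theorem}\label{th:minimax}
Let $\lambda$ be the profile of any temporal cellular sheaf that satisfies Assumption~\ref{as:norm} and has $R<\infty$. Then
\begin{align*}
\frac{vR}{2000}\leq\mathcal E(\lambda)\leq5040\,vR.
\end{align*}
\end{theorem}
\begin{proof}
For each $T$ with $\lambda(T)>0$, the observer of Theorem~\ref{th:upper}(i) has error at most $5040\,vR(T)$ on every sheaf in the class defining $\mathcal E(\lambda)$. Taking the infimum over $T$ gives the upper bound.

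Suppose that $R\geq672\eps$, and apply Lemma~\ref{le:hard} with $n=\lfloor R/(672\eps)\rfloor$. Then $R/1344\leq\Lambda\leq R/672$. By~\eqref{eq:hard} and Lemma~\ref{le:profile}(iii),
\begin{align*}
\lambda'(T)\geq\frac{12}{R\min\{T,R\}}\geq\lambda(T)
\end{align*}
for all $T\geq2\eps$. Hence $\mathcal E(\lambda)\geq vR/(1344\sqrt2)\geq vR/2000$.

If $R<672\eps$, take one scalar agent joined to the target by identity restriction maps. Let the edge be alternately active and inactive for time $\eps$. The profile is $\eps^{-2}$, which dominates $\lambda$ by Lemma~\ref{le:profile}(i). During each outage, let the target travel from $0$ to $\pm v\eps/2$ and back, with the sign chosen as in Lemma~\ref{le:hard}. This gives $\mathcal E(\lambda)\geq v\eps/2\geq vR/1344$.
\end{proof}

\begin{remark}
The upper bound uses one local protocol for the entire class, whereas the lower bound allows an observer designed for the particular sheaf and switching signal. Thus nonlinearity, unlimited messages, and knowledge of future switches improve the worst-case error by at most a constant factor. The constants have not been optimized.
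\end{remark}

\section{Analytical Examples}
Assumptions~\ref{as:norm}--\ref{as:speed} hold in each example.

\begin{example}[Joint extensibility alone]
Suppose that $L_{\Sigma(\I)}\succeq\lambda_0I$ for every interval of length $B\geq2\eps$. The hypotheses of~\cite{Fallin} imply this for some $\lambda_0>0$, with $B$ twice their window bound and any $\eps\leq B/2$. Then $\lambda(B)\geq\lambda_0/B^2$, and the error is $O(vB/\lambda_0)$ without a dwell time. This order cannot be improved from these data alone, since the network of Lemma~\ref{le:hard} satisfies the hypothesis with $B=2\eps$ and $\lambda_0=1/(112n)$.
\end{example}

\begin{example}[A changing backbone]
Let $B\geq\eps$ and $k\geq2$. Suppose that each interval of length $kB$ has an edge set $S$ with $L_S\succeq\lambda_0I$ whose outages there last at most $B$. The set may be unknown and may depend on the interval, and the other edges may switch arbitrarily. Lemma~\ref{le:profile}(ii) gives
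\begin{align*}
R\leq B\Big(\frac3{\sqrt{\lambda_0}}+\frac1{k\lambda_0}\Big).
\end{align*}
A backbone that lasts about $\lambda_0^{-1/2}$ windows thus gives the same order as a permanent one. For consensus with a permanent backbone, or on a graph that is constant between isolated changes, see~\cite{Metelev1} and~\cite{Dvinskikh}; we claim no novelty for acceleration in those cases.
\end{example}

\begin{example}[Heterogeneous links]\label{ex:het}
If the outages of each edge $e$ last at most $B_e\geq\eps$, letting $T\to\infty$ in Lemma~\ref{le:profile}(ii) gives
\begin{align*}
R\leq3\,\lambda_{\min}\Big(\sum_{e\in E}B_e^{-2}\delta_e^\top\delta_e\Big)^{-1/2}.
\end{align*}
The agents need not know the individual $B_e$. On the path $\tau,1,\ldots,N$ with scalar restriction maps $1/\sqrt2$, inequality~\eqref{eq:res} gives $R\leq3(2N\sum_eB_e^2)^{1/2}$. If one link has $B_e=B$ and the others have $B_e=\eps$, then $R=O(N\eps+\sqrt NB)$. Using a common window of length $B$ for all links gives only $O(NB)$.
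\end{example}

\begin{example}[Comparison with diffusion]
On the same path, with $4\mid N$ and $\tau=0$, activate the edges $\{i-1,i\}$ with odd and even $i$ alternately, each family for time $B=\eps$. By Example~\ref{ex:het}, the tuned observer has error $O(vBN)$.

Consider instead the diffusive observer of~\cite{Fallin}, with any gain, and the target $x_\tau=\nu t$, where $\nu=v/\sqrt N$. Its errors $x_\tau-\hat x_i$ obey an exponentially stable positive system with positive input. They therefore approach a nonnegative $2B$-periodic solution. In that solution, the edge $\{i-1,i\}$ must add $2B\nu(N-i+1)$ to $\sum_{j\geq i}\hat x_j$ in each period. For $i\geq2$, one activation transfers a positive fraction, less than one half, of the difference $\hat x_{i-1}-\hat x_i$ and preserves its sign. This difference is thus at least $4B\nu(N-i+1)$ when the edge switches on, and it is positive when the edge switches off.

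When the even edges switch on, summing these differences gives $x_\tau-\hat x_j\geq B\nu N^2/2$ for all $j\geq N/2$. The asymptotic error of diffusion is therefore at least $vBN^2/3$ at every gain.
\end{example}

\section{Conclusion}
For undirected temporal cellular sheaves with normalized restriction maps and uniquely extendable targets, the profile of the outage Laplacian determines the minimax tracking error up to absolute constants. Given a common clock, a linear observer built from passive links attains this order without a dwell time or advance knowledge of the outages. It remains open whether the logarithmic cost of not knowing the best horizon can be removed, and what the corresponding law is for directed links.

\end{document}
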